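# Permanent weights for the stochastic mesh: monotone bias and sharp error rates for Bermudan options

Claude

*Autonomous unpublished manuscript*

The stratified stochastic mesh simulates $b$ independent paths, forgets which point descends from which, and reconnects the points with likelihood-ratio weights. We replace these weights by the exact conditional probabilities of descent, which are ratios of permanents. For every Markov model with transition densities and an integrable non-negative payoff, the resulting estimator converges in mean, and its bias is non-negative and non-increasing in $b$. In the $d$-dimensional Black–Scholes model, with $T$ equally spaced exercise periods and payoffs Lipschitz in the log-prices, its worst-case mean error is $\min\{1,(T^\gamma/b)^{1/2}\}$ up to powers of $\log(bT)$, where $\gamma=\max\{0,d/2-1\}$. When $d\ge2$ and $b$ is at most a small multiple of $T^{d/2}$, no non-negative, conditionally unbiased weights on independent paths have smaller worst-case error at the mesh points, apart from such logarithms. In that range the rate is also attained by a variant that needs no permanents and whose work is nearly linear in $b$.

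## 1 Introduction

A Bermudan option can be exercised on any of finitely many dates, and its price is the value of an optimal stopping problem. The stochastic mesh of Broadie and Glasserman (2004) estimates this price without basis functions. Its estimator is biased high, so it also yields upper confidence limits.

The difficulty is the size of that bias. Avramidis and Matzinger (2004) proved convergence under fourth-moment conditions on ratios of transition densities, with an error bound that is geometric in the number $T$ of exercise periods. In their experiments the bias grew quickly with $T$ and fell slowly with the number $b$ of paths. For a put on one asset with 50 or 100 exercise dates, it was still about 8–15% of the price at $b=1600$. They suggested looking for enhanced meshes that converge and also behave well in small samples.

Later analyses include Agarwal and Juneja (2013), Kusuoka and Morimoto (2014), and Belomestny, Kaledin and Schoenmakers (2020). The last of these gives the best published dependence on $T$ that we know of. For a truncated mesh in the Black–Scholes model with bounded payoff, their error bound is of order $(T^{d/2+2}/b)^{1/2}$ up to logarithms.

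Our starting point is an observation in Section 3 of Avramidis and Matzinger: after the points of a stage are randomly permuted, they are identically distributed but conditionally *dependent*. The usual weights ignore this dependence. They give the probability that a point is the parent of one child examined alone. We use the probability given *all* the children, and call the result the *permanent mesh*. We also study a cheap relative, the *bundled mesh*. Our results are as follows.

- For both meshes the bias is non-negative and non-increasing in $b$. For bounded payoffs, a single run gives an upper confidence limit whose margin does not depend on the model or on $T$ (Theorem 1).
- The permanent mesh converges with no moment condition on likelihood ratios. For bounded payoffs, under a second-moment condition and a margin condition, it is asymptotically at least as accurate as plain simulation with the optimal exercise rule known (Theorem 2).
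- In the Black–Scholes model with payoffs Lipschitz in the log-prices, we determine its worst-case error for all $b$ and $T$, up to logarithms (Theorems 3 and 4). With one or two assets the rate is $b^{-1/2}$, and $T$ enters only through logarithms. For $d\ge2$, accuracy $\varepsilon$ takes about $T^{d/2-1}\varepsilon^{-2}$ paths, a factor $T^3$ fewer than the bound quoted above requires.
- For $d\ge2$ and $b$ at most a small multiple of $T^{d/2}$, this rate is optimal among all non-negative, conditionally unbiased weights on independent paths, with error measured at the mesh points. In this range the bundled mesh attains it with work $O(Tb\log b)$.

Several ingredients are borrowed. Upper bounds obtained by giving the holder extra information come from Rogers (2002), Haugh and Kogan (2004), and Brown, Smith and Sun (2010). Monotonicity in $b$ parallels Mak, Morton and Wood (1999). Conditioning on an unordered sample underlies compound decision theory (Hannan and Robbins, 1955) and discrete Schrödinger bridges (Harchaoui, Liu and Pal, 2024). The cycle expansion and entropy argument in Claim 1 are close to arguments of Paslev and Huleihel (2024), Han and Niles-Weed (2024), and Han *et al.* (2025). The bundled mesh combines the bundling of Tilley (1993) with the splitting of Nummelin (1978), in the retrospective form of Mykland, Tierney and Yu (1995).

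Section 2 defines the estimators. Section 3 treats general Markov models, and Section 4 treats the Black–Scholes model. Section 5 concludes.

## 2 Background

### 2.1 Bermudan option pricing

Let $S_0=x_0,S_1,\dots,S_T$ be a Markov chain in $\mathbb R^d$ with risk-neutral transition densities $f_t(x,y)$. The discounted payoff $h(t,x)$ is non-negative, and we assume $\mathrm E\max_t h(t,S_t)<\infty$. The option value $q$ and continuation value $c$ satisfy $q(T,\cdot)=h(T,\cdot)$ and

$$c(t,x)=\int q(t+1,y)f_t(x,y)\,dy,\qquad q(t,x)=\max\{h(t,x),c(t,x)\}.$$

Let $\tau^*$ be the first $t<T$ at which $h(t,S_t)$ is positive and at least $c(t,S_t)$, or $T$ if there is none. This stopping time is optimal.

### 2.2 The stochastic mesh method

Simulate independent paths $S^1,\dots,S^b$. We call $S^j_t$ the *parent* of its *child* $S^j_{t+1}$. The unordered set $\mathcal C_t=\{S^1_t,\dots,S^b_t\}$ is the *cloud* at date $t$. For $t\ge1$ its points are almost surely distinct.

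Given weights $w_t(i,j)$, the mesh sets $\hat q^i_T=h(T,S^i_T)$ and

$$\hat c^i_t=\sum_{j}w_t(i,j)\,\hat q^j_{t+1},\qquad \hat q^i_t=\max\{h(t,S^i_t),\hat c^i_t\}. \tag{1}$$

The price estimate is $\hat q=b^{-1}\sum_i\hat q^i_0$.

Let $\mathcal F_t$ be generated by the labelled paths up to date $t$, together with any auxiliary random choices made for the transitions before $t$. We call weights *admissible* if they are non-negative, $\mathcal F_{t+1}$-measurable, and satisfy

$$\mathrm E\Big[\sum_j w_t(i,j)\phi(S^j_{t+1})\,\Big|\,\mathcal F_t\Big]=\int\phi(y)f_t(S^i_t,y)\,dy\quad\text{for all measurable }\phi\ge0. \tag{2}$$

By a monotone class argument, $\phi$ may also depend on $\mathcal F_t$.

The original weights $f_t(S^i_t,S^j_{t+1})/\sum_k f_t(S^k_t,S^j_{t+1})$ are admissible. Their columns sum to one. Their rows generally do not, so even a constant payoff is overpriced.

### 2.3 Two doubly stochastic meshes

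**The permanent mesh.** Let $F$ be the matrix with entries $F_{ij}=f_t(S^i_t,S^j_{t+1})$, and let $F^{ij}$ be $F$ without row $i$ and column $j$. With $\operatorname{per}F=\sum_\pi\prod_iF_{i\pi(i)}$, put

$$w_t(i,j)=F_{ij}\operatorname{per}F^{ij}/\operatorname{per}F. \tag{3}$$

**The bundled mesh.** For each $t\ge1$, fix a countable partition of $\mathbb R^d$ into cells $D$. Fix also functions $m_{t,D}\ge0$ with $m_{t,D}(y)\le f_t(x,y)$ for all $x\in D$. If $S^j_t\in D$, use a fresh random number to *mark* path $j$ at date $t$ with probability

$$m_{t,D}(S^j_{t+1})/f_t(S^j_t,S^j_{t+1}).$$

The marked paths in a cell form a *bundle*, and each unmarked path is a bundle by itself. At date $0$ all paths form one bundle. Put $w_t(i,j)=1/|B|$ if $i$ and $j$ lie in the same bundle $B$, and $w_t(i,j)=0$ otherwise.

Both weight matrices are doubly stochastic, and both have $w_0(i,j)=1/b$. A step of the bundled mesh takes $O(b)$ operations once the points are sorted by cell.

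Permanents of non-negative matrices admit a fully polynomial randomized approximation scheme (Jerrum, Sinclair and Vigoda, 2004). A relative error $\eta$ in the weights changes $\hat q$ by a factor between $(1-\eta)^T$ and $(1+\eta)^T$. The permanent estimator can therefore be approximated in polynomial time, although that scheme is not practical. Our theorems concern the exact weights.

## 3 Convergence results

We first identify both estimators as values of the option to a better-informed holder. It is convenient to generate the marks in both cases; the permanent mesh ignores them.

For the permanent mesh, let $\mathcal G$ be generated by the clouds $\mathcal C_1,\dots,\mathcal C_T$. For the bundled mesh, let $\mathcal G$ also record which points are marked and the unordered set of children of each bundle. In neither case does $\mathcal G$ record path labels. Put $\mathcal H_t=\mathcal G\vee\mathcal F_t$. Along path 1 we abbreviate $h_t=h(t,S^1_t)$, and similarly $q_t$, $c_t$, $\hat q_t$ and $\hat c_t$.

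**LEMMA 1** *For either mesh,*

$$\mathrm E[\phi(S^i_{t+1})\mid\mathcal H_t]=\sum_jw_t(i,j)\phi(S^j_{t+1})$$

*for all $\phi\ge0$, which may depend on $\mathcal G$. Consequently the weights are admissible, and*

$$\hat q_t=\operatorname*{ess\,sup}_{\tau\ge t}\mathrm E[h_\tau\mid\mathcal H_t],\qquad \hat c_t=\operatorname*{ess\,sup}_{\tau>t}\mathrm E[h_\tau\mid\mathcal H_t], \tag{4}$$

*where $\tau$ ranges over $\mathcal H$-stopping times.*

PROOF The paths are determined by the clouds, a labelling of $\mathcal C_1$, and the parent-to-child bijections $\pi_t:\mathcal C_t\to\mathcal C_{t+1}$. The joint density of paths and marks has one factor for each date. Given $\mathcal G$, the labelling is therefore uniform, and it and the pairs ($\pi_t$, marks at date $t$) are mutually independent.

Summed over the marks, the factor for date $t$ is $\prod_{x\in\mathcal C_t}f_t(x,\pi_tx)$. The marginals of this law on bijections are (3). For the bundled mesh, a marked point $x\in D$ contributes $m_{t,D}(\pi_tx)$. The product is unchanged when children are permuted within a bundle, so $\pi_t$ is uniform within bundles.

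This proves the first assertion, and conditioning on $\mathcal F_t$ gives (2). The mesh values, as functions on the clouds, are $\mathcal G$-measurable. Hence (1) is the dynamic programming recursion for (4). □

Let $\bar h$ be the average payoff of $\tau^*$ over the $b$ paths. This is the estimator available to someone who already knows the optimal rule.

**THEOREM 1** *For either mesh, $\hat q\ge\mathrm E[\bar h\mid\mathcal G]$. The bias $\mathrm E\hat q-q_0$ is non-negative and non-increasing in $b$ (with the cells and the functions $m_{t,D}$ held fixed). The bias of the permanent mesh is at most that of any bundled mesh. If $h\le H$, then for every $\eta>0$,*

$$P\{q_0>\hat q+\eta\}\le\exp(-2b\eta^2/H^2).$$

PROOF By (4), $\hat q\ge\mathrm E[h_{\tau^*}\mid\mathcal G]$. The right side equals $\mathrm E[\bar h\mid\mathcal G]$ because $\mathcal G$ is invariant under relabelling. Thus the bias is non-negative. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give

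$$\mathrm Ee^{\lambda(q_0-\hat q)}\le\mathrm Ee^{\lambda(q_0-\bar h)}\le e^{\lambda^2H^2/(8b)},$$

which yields the tail bound.

Next, $\mathrm E\hat q=\sup_\tau\mathrm Eh_\tau$ increases with the filtration, and the permanent filtration is contained in the bundled one. Finally, the filtration for $b+1$ paths is contained in the filtration for $b$ paths enlarged by the whole of path $b+1$ and its marks. This enlargement is independent of the first $b$ paths, so it leaves the value unchanged. □

To bound the error, define

$$\xi^j_t=q(t+1,S^j_{t+1})-c(t,S^j_t),\qquad M_t=\sum_{s<t}\xi^1_s,$$

$$a_t=\mathrm E[\xi^1_t\mid\mathcal H_t],\qquad A_t=\sum_{s<t}a_s,\qquad R_t=\mathrm E[M_T-M_t\mid\mathcal H_t].$$

**LEMMA 2** *For either mesh, $A$ is an $\mathcal F$-martingale. Moreover, for $t<T$,*

$$|\hat q_t-q_t|\le|\hat c_t-c_t|\le\min\Big\{\mathrm E\big[\max_{s\ge t}|A_s-A_t|\,\big|\,\mathcal H_t\big],\ 2\,\mathrm E\big[\max_s|R_s|\,\big|\,\mathcal H_t\big]\Big\}.$$

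PROOF By Lemma 1, $a_t=\sum_jw_t(1,j)q(t+1,S^j_{t+1})-c_t$. This is $\mathcal F_{t+1}$-measurable and has mean zero given $\mathcal F_t$.

For $\tau>t$ we have $h_\tau\le q_\tau\le c_t+M_\tau-M_t$. Equality holds when $\tau$ is the first date after $t$ with $h_\tau=q_\tau$. So (4) gives

$$|\hat c_t-c_t|\le\operatorname*{ess\,sup}_{\tau>t}\big|\mathrm E[M_\tau-M_t\mid\mathcal H_t]\big|.$$

Both $M-A$ and $M+R$ are $\mathcal H$-martingales. We may therefore replace $M_\tau-M_t$ by either $A_\tau-A_t$ or $R_t-R_\tau$. □

Let $\bar f_{t+1}$ be the marginal density of $S_{t+1}$, and put

$$L_t(x,y)=\frac{f_t(x,y)}{\bar f_{t+1}(y)},\qquad \rho_t=\mathrm E\min\Big\{1,\frac{L_t(S_t,S_{t+1})}b\Big\},\qquad \chi=\max_t\mathrm EL_t(S_t,S_{t+1}).$$

By dominated convergence, $\rho_t\to0$ as $b\to\infty$, even when $\chi=\infty$. Condition (7) of Avramidis and Matzinger implies $\chi<\infty$, by Jensen's inequality.

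**THEOREM 2** *The permanent mesh has the following properties.*

*(a) $\mathrm E|\hat q-q_0|\to0$ as $b\to\infty$.*

*(b) If $h\le H$, then*

$$\mathrm E(\hat q-q_0)^2\le44H^2\sum_{t<T}\rho_t\log(e/\rho_t).$$

*For $b\ge\chi$ this is at most $44H^2T(\chi/b)\log(eb/\chi)$.*

*(c) Suppose that $h$ is bounded and $\chi<\infty$. Suppose also that, for some $\alpha>0$ and every $t<T$, $P\{h_t>0,\ |h_t-c_t|\le\eta\}=O(\eta^\alpha)$ as $\eta\to0$. Then the bias is $o(b^{-1/2})$, and*

$$\mathrm E|\hat q-q_0|\le\mathrm E|\bar h-q_0|+o(b^{-1/2}).$$

PROOF The main step is to show that a cloud says little about the child of a given parent.

**CLAIM 1** If $h\le H$, then $\mathrm Ea_t^2\le11H^2\rho_t\log(e/\rho_t)$.

PROOF OF CLAIM 1 Take $H=1$, drop the index $t$, and write $(X_i,Y_i)=(S^i_t,S^i_{t+1})$. By (3), $a$ is the conditional mean of $\xi^1$ given the labelled $X_i$ and the unordered $Y_i$.

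Attach conditionally independent signs $\zeta_i\in\{-1,1\}$ with conditional means $\xi^i\in[-1,1]$. Since $\mathrm E[\xi^i\mid X_i]=0$, the sign $\zeta_i$ is uniform and independent of $X_i$. Put $U_i=(X_i,\zeta_i)$. Then $(U_i,Y_i)$ has density $L(1+\zeta\xi)$ with respect to $P_U\otimes P_Y$.

The integral operator from $L^2(P_Y)$ to $L^2(P_U)$ with this kernel is a conditional expectation, so it has norm one. The smaller non-negative kernel $\Gamma=L(1+\zeta\xi)1\{L\le b\}$ therefore has operator norm at most one. Its squared Hilbert–Schmidt norm is at most $z:=2b\rho$. Hence

$$\operatorname{tr}(\Gamma\Gamma^*)^n\le z\qquad\text{for all }n\ge1.$$

Call pair $i$ *exposed* if $L(X_i,Y_i)>b$. This has probability $p\le\rho$, and the claim is trivial if $p=1$. Condition on the exposed pairs and their indices, and shuffle the $Y_i$ of the remaining $m$ pairs uniformly. The remaining $U_i$ and the shuffled $Y_i$ then have density

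$$\Lambda=\frac{\operatorname{per}[\Gamma(u_i,y_j)]}{(1-p)^m\,m!}$$

with respect to $P_U^m\otimes P_Y^m$. Expanding the square and integrating around the cycles of a permutation gives

$$(1-p)^{2m}\int\Lambda^2=\frac1{m!}\sum_\pi\prod_{\text{cycles }\sigma\text{ of }\pi}\operatorname{tr}(\Gamma\Gamma^*)^{|\sigma|}\le\frac{z(z+1)\cdots(z+m-1)}{m!}\le\prod_{j=1}^b\Big(1+\frac zj\Big).$$

The logarithm of the last product is at most $\int_0^b\log(1+z/s)\,ds\le z+z\log(1+b/z)$. By Jensen's inequality,

$$\int\Lambda\log\Lambda\le-2m\log(1-p)+z+z\log(1+b/z). \tag{5}$$

The mean of $-m\log(1-p)$ is at most $bp$.

Let $\mathcal I$ be generated by all the $X_i$, the exposed pairs with their indices, and the shuffled $Y_i$. By the chain rule, the left side of (5) is at least the mean relative entropy of the unexposed signs given $\mathcal I$, with respect to independent uniform signs. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. By Pinsker's inequality, the $i$th of these is at least $\frac12\mathrm E[\zeta_i\mid\mathcal I]^2=\frac12\mathrm E[\xi^i\mid\mathcal I]^2$.

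The $\sigma$-field $\mathcal I$ contains the labelled parents and the cloud of children. Using symmetry and Jensen's inequality, and bounding each exposed term by one, we obtain

$$b\,\mathrm Ea^2\le\sum_i\mathrm E\big(\mathrm E[\xi^i\mid\mathcal I]^2\big)\le5bp+4b\rho\Big(1+\log\Big(1+\frac1{2\rho}\Big)\Big)\le11\,b\rho\log(e/\rho).\qquad□$$

Lemma 2 and Doob's inequality give

$$\mathrm E(\hat c_t-c_t)^2\le4\sum_s\mathrm Ea_s^2. \tag{6}$$

With Claim 1 and $\rho_s\le\chi/b$, this proves (b).

By (4), replacing $h$ by $\min\{h,H\}$ changes both $q_0$ and $\hat q$ by at most $\mathrm E\max_t(h_t-H)^+$ in mean. Letting $b\to\infty$ and then $H\to\infty$ proves (a).

For (c), stop the Doob decomposition of $\hat q_t$ at $\tau^*$:

$$\mathrm E\hat q-q_0=\mathrm E\Big[\sum_{t<\tau^*}(h_t-\hat c_t)^++(\hat c_{\tau^*}-h_{\tau^*})^+1\{\tau^*<T\}\Big].$$

The term for date $t$ vanishes unless $h_t>0$. It is at most

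$$\big(|\hat c_t-c_t|-|h_t-c_t|\big)^+\le(\hat c_t-c_t)^2/\eta+\eta\,1\{|h_t-c_t|\le\eta\}.$$

Use (6) and take $\eta=(b^{-1}\log b)^{1/(2+\alpha)}$. The bias is then $O(\eta^{1+\alpha})=o(b^{-1/2})$. Finally, $\hat q-\mathrm E[\bar h\mid\mathcal G]$ is non-negative and its mean is the bias. The triangle and Jensen inequalities complete the proof. □

## 4 Performance with many exercise opportunities

Consider the Black–Scholes model with $d$ driving Brownian motions, a fixed maturity and $T$ equal periods. The log-prices are affine functions of $S_t/\sqrt T$, where $S_t$ is a random walk from $0$ with standard normal steps in $\mathbb R^d$. We take this walk as the state, so $f_t(x,y)=\varphi(y-x)$ with $\varphi$ the standard normal density.

Let $\mathcal L$ be the class of non-negative payoffs satisfying

$$|h(t,x)-h(t,x')|\le|x-x'|/\sqrt T\qquad\text{for all }t,x,x'.$$

No regularity in $t$ is required. Any payoff that is Lipschitz in the log-prices, such as a put or a basket put, is a fixed multiple of a member of $\mathcal L$.

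For the bundled mesh we use the unit cubes as cells and take $m_{t,D}(y)=\inf_{x\in D}\varphi(y-x)$. Each path is then marked with a constant probability $\theta=\theta(d)>0$, whatever its past.

Throughout this section $b,T\ge2$. The letters $\kappa$ and $C$ denote small and large positive constants that depend only on $d$ and may change from line to line. Put

$$\mathrm{err}=\max_t\frac1b\sum_i\mathrm E|\hat q^i_t-q(t,S^i_t)|,\qquad \gamma=\max\Big\{0,\frac d2-1\Big\},\qquad \varepsilon=\min\Big\{1,\sqrt{T^\gamma/b}\Big\}.$$

Note that $\mathrm E|\hat q-q_0|\le\mathrm{err}$.

**THEOREM 3** *For every $h\in\mathcal L$,*

$$\mathrm{err}\le C\log^C(bT)\,\varepsilon\qquad\text{for the permanent mesh,}$$

$$\mathrm{err}\le C\log^C(bT)\,(\varepsilon+T^{-1/2})\qquad\text{for the bundled mesh.}$$

PROOF By induction, $q(t,\cdot)$ is $T^{-1/2}$-Lipschitz. Given $\mathcal F_s$, the $\xi^j_s$ are independent over $j$, and Gaussian concentration for Lipschitz functions gives

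$$\mathrm E[e^{\lambda\xi^j_s}\mid\mathcal F_s]\le e^{\lambda^2/(2T)}. \tag{7}$$

In particular $\mathrm EM_T^2\le1$. By Lemma 2, $\mathrm{err}\le2\,\mathrm E\max_t|R_t|$, which is at most $8$ by Doob's inequality. We may thus assume $b\ge4$ and prove the bounds with $\sqrt{T^\gamma/b}$ in place of $\varepsilon$.

The idea is that the informed holder cannot tell apart the futures of two paths that share a bundle. His forecast for path 1 is therefore also his forecast for an average over a growing set of paths, and such an average is small.

Put $\ell=K\log(bT)$, where $K$ is sufficiently large in terms of $d$. Until the last step of the proof, $\kappa$ and $C$ do not depend on $K$. Fix $1\le t<T$ and condition on $S^1_t=x$. Call an event *likely* if its conditional probability is at least $1-C(bT)^Ce^{-\kappa\ell}$. Set

$$Z=\exp\{3|x|^2/(8t)\},\qquad p=t^{-d/2}Z^{-2},\qquad \beta=\min\{1,d/2\},$$

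so that $1/(pt^\beta)=t^\gamma Z^2$. Since $|y|^2\le\frac32|x|^2+3|y-x|^2$, for every path $j\ne1$,

$$S^j_s\text{ has density at least }\kappa p\text{ on }\{y:|y-x|\le(1+\sqrt d)\sqrt t\},\qquad t\le s\le2t. \tag{8}$$

We construct $\mathcal F_s$-measurable probability vectors $\mu_s$ on the path labels, starting with $\mu_t$ concentrated on path 1. Paths with positive mass are called *carriers*.

*The first date.* Put $N=1$ for the bundled mesh and $N=\max\{1,\lfloor bp/\ell^{d+2}\rfloor\}$ for the permanent mesh. If $N=1$, let $\mu_{t+1}=\mu_t$.

If $N\ge2$, *select* path 1 when $|S^1_{t+1}-x|\le\sqrt\ell$. Using fresh random numbers, select each path $j\in\{2,\dots,\lceil b/2\rceil\}$ with probability

$$e^{-2}\,\frac{\varphi(S^j_{t+1}-x)}{\varphi(S^j_{t+1}-S^j_t)}\,1\big\{|S^j_t-x|\le\ell^{-1/2},\ |S^j_{t+1}-x|\le\sqrt\ell\big\}.$$

The ratio is at most $e^{3/2}$ on the indicated event, so this is a probability. Include the selections in $\mathcal F_{t+1}$. Given $\mathcal F_t$ and the selections, the children are independent. Each selected child has the law $N(x,I)$ conditioned on the ball of radius $\sqrt\ell$ about $x$.

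If path 1 and at least $N-1$ others are selected, let $\mu_{t+1}$ be uniform on the first $N$ selected paths. Otherwise the construction *fails*.

*Later dates.* Put $n_g=N2^g$. If $t<\ell^8$, let $J=0$. Otherwise let $J$ be the least $g\ge0$ with $n_g>bpt^\beta/\ell^{10}$. Since $pt^\beta\le1$, we have $J\le\ell$, and $n_g\le b/\ell^{10}$ for $g<J$.

For each $g<J$, reserve $n_g$ *pools* of $\lfloor b/(4\ell n_g)\rfloor$ paths each. These use at most $b/4$ paths in all, so we can take them disjoint and with labels above $\lceil b/2\rceil$. Starting at date $t+1$, lay out consecutive windows of dates, of lengths

$$k_g=\big\lceil\ell+(\ell^4n_g/(bp))^{1/\beta}\big\rceil\le2t/\ell^6,\qquad g<J. \tag{9}$$

At the start of window $g$ there are $n_g$ carriers of equal mass. Assign them the pools of that window in order of their labels. At the first date $s$ in the window at which a carrier shares a bundle with a member of its pool, it gives half its mass to the first such member. This *split* takes effect in $\mu_{s+1}$.

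The construction fails if some carrier that began a window has not split by its end. Windows are cut off after date $T-1$, and no failure is declared in a cut window. After a failure, or after the last window, $\mu_s$ stays constant.

Define

$$\Xi=\sum_{s=t}^{T-1}\Big(\sum_j\mu_{s+1}(j)\,q(s+1,S^j_{s+1})-\sum_j\mu_s(j)\,c(s,S^j_s)\Big),\qquad v=\ell^{5d+6}\Big(\frac1{NT}+\frac{T^\gamma Z^2}b\Big).$$

**CLAIM 2** $R_t=\mathrm E[\Xi\mid\mathcal H_t]$.

PROOF OF CLAIM 2 Let $\Psi^j_s=q(s+1,S^j_{s+1})+\sum_{u>s}\xi^j_u$, a function of path $j$ from date $s+1$ onward. Summation by parts gives

$$\Xi-(M_T-M_t)=\sum_{s=t}^{T-1}\sum_j\big(\mu_{s+1}(j)-\mu_s(j)\big)\Psi^j_s.$$

The right side is a sum of terms $\omega(\Psi^k_s-\Psi^i_s)$, where $\omega$ is the mass passed from $i$ to $k$ at date $s$. This mass is determined by $\mathcal F_s$ and the indicators of date $s$, meaning the selections if $s=t$ and the marks if $s>t$.

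Given this information, the futures of the paths are independent. When $\omega\ne0$, those of $i$ and $k$ have the same law. Exchanging these two futures, with their later marks, therefore preserves the conditional law. It also reverses the sign of the term.

The exchange changes neither $\mathcal F_t$ nor any cloud. For the bundled mesh it occurs only within a bundle, so it preserves the rest of $\mathcal G$ as well. Each term thus has mean zero given $\mathcal H_t$. □

**CLAIM 3** Suppose that $t\ge\ell^8$ or that the mesh is the permanent one. Then it is likely that the construction does not fail and that $T^{-1}\sum_{t<s<T}\|\mu_s\|_2^2\le v$.

PROOF OF CLAIM 3 If $N\ge2$, then by (8) the number of selected paths other than path 1 is binomial with mean at least $\kappa bp\,\ell^{-d/2}\ge N\ell$. Success at the first date is therefore likely.

The following two properties are also likely, by union bounds:

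- $|S^j_{s'}-S^j_s|\le\sqrt{\ell(s'-s)}$ for all $j$ and all $t\le s<s'\le T$;
- every path is marked on at least a fraction $\theta/2$ of the dates in each uncut window.

Suppose $J\ge1$, so that $t\ge\ell^8$. A carrier is joined to $x$ by at most $J+1$ path segments, with gaps of total length at most $1+J\sqrt d$. By (9), the segments last at most $3t/\ell^5$ dates in all. Under the first property, every carrier therefore stays within

$$\sqrt{3(J+1)t/\ell^4}+1+J\sqrt d\le\sqrt t$$

of $x$ during the windows. Call a carrier *regular* in window $g$ if it stays within $\sqrt t$ of $x$ there and is marked on at least $\theta k_g/2$ of its dates. It suffices to bound the chance that a regular carrier fails to split.

Condition on all paths outside the pools of windows $g,g+1,\dots$, with their marks and selections. This determines the carriers that begin window $g$, and their trajectories. The pool paths remain independent with their original law.

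Fix a regular carrier and one path in its pool. Let $V$ count the dates in the window at which they share a bundle. By (8), $\mathrm EV\ge\kappa pk_g$. From any state, the walk lies in a prescribed unit cube $u$ steps later with probability at most $u^{-d/2}$. Hence

$$\mathrm EV^2\le\Big(1+2\theta^{-1}\sum_{u=1}^{k_g}u^{-d/2}\Big)\mathrm EV\le C\ell k_g^{1-\beta}\,\mathrm EV.$$

It follows that

$$P\{V>0\}\ge(\mathrm EV)^2/\mathrm EV^2\ge\kappa pk_g^\beta/\ell\ge\kappa\ell^3n_g/b.$$

The pool has at least $b/(8\ell n_g)$ members, so the carrier misses them all with probability at most $e^{-\kappa\ell^2}$. A union bound over carriers and windows shows that success is likely.

Suppose the construction succeeds and $t\ge\ell^8$. By (9), $k_g/n_g\le2\ell/n_g+\ell^4t^{1-\beta}/(bp)$. Therefore

$$\sum_{t<s<T}\|\mu_s\|_2^2\le\sum_{g<J}\frac{k_g}{n_g}+\frac T{n_J}\le\frac{4\ell}N+\frac{(\ell^5+\ell^{10})T}{bpt^\beta}\le Tv.$$

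For the permanent mesh we always have

$$1/N\le2\ell^{d+2}t^{d/2}Z^2/b. \tag{10}$$

When $t<\ell^8$ this gives $\|\mu_s\|_2^2=1/N\le v$ for all $s>t$. □

**CLAIM 4** Under the hypothesis of Claim 3, it is likely that $|\Xi|\le4\sqrt{\ell v}$.

PROOF OF CLAIM 4 Write $\Xi=\Xi_0+\Xi_1+\Xi_2$. Here $\Xi_0$ is the term $s=t$, and $\Xi_1=\sum_{s>t}\sum_j\mu_s(j)\xi^j_s$. The remainder $\Xi_2$ has one term

$$\delta=\frac{q(s+1,S^k_{s+1})-q(s+1,S^i_{s+1})}{2n_g}$$

for each split from $i$ to $k$ at a date $s$ in window $g$.

Suppose $N\ge2$ and the first date succeeds. Given the selections, $\Xi_0$ averages $N$ independent variables, each with range at most $2\sqrt{\ell/T}$ and mean at most $Ce^{-\kappa\ell}/\sqrt T$ in absolute value. By Hoeffding's inequality it is likely that

$$|\Xi_0|\le2\ell/\sqrt{NT}\le2\sqrt{\ell v}.$$

For $N=1$ this follows from (7).

Put $V_1=T^{-1}\sum_{t<s<T}\|\mu_s\|_2^2$ and $V_2=\sum\delta^2$. For $r=1,2$ and every real $\lambda$,

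$$\mathrm E\exp(\lambda\Xi_r-\lambda^2V_r/2)\le1. \tag{11}$$

For $r=1$, iterate (7). For $r=2$, note that splits at one date involve disjoint pairs. Given $\mathcal F_s$ and the marks at date $s$, their terms $\delta$ are independent and symmetric. Now iterate $\cosh z\le e^{z^2/2}$, as in de la Peña (1999).

By Claim 3, $V_1\le v$ is likely. When all steps from date $t$ onward have length at most $\sqrt\ell$, the two children in a split are within $3\sqrt\ell$ of each other, so

$$V_2\le\sum_g\frac{9\ell}{4n_gT}\le v.$$

Taking $\lambda=\pm\sqrt{\ell/v}$ in (11) gives $P\{|\Xi_r|>\sqrt{\ell v},\ V_r\le v\}\le2e^{-\ell/2}$. □

We now finish the proof. The decomposition in Claim 4 also gives the crude bound $\mathrm E\Xi^2\le C\ell(bT)^C$. For large $K$, the Cauchy–Schwarz inequality then shows that

$$\mathrm E\big[|\Xi|\,1\{|\Xi|>4\sqrt{\ell v}\}\big]\le1/(bT).$$

Remove the conditioning on $x$, and write $v_t$ and $Z_t$ for the corresponding functions of $S^1_t$. By Claim 2, with maxima taken over the dates covered by Claim 3,

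$$\mathrm E\max_t|R_t|\le4\,\mathrm E\max_t\sqrt{\ell v_t}+1/b.$$

For the permanent mesh, (10) gives $\sqrt{v_t}\le\ell^CZ_t\sqrt{T^\gamma/b}$. For the bundled mesh, $\sqrt{v_t}\le\ell^C(T^{-1/2}+Z_t\sqrt{T^\gamma/b})$.

On a block of dates $1.1^m\le t<1.1^{m+1}$, the variable $Z_t$ is dominated by the submartingale $\exp\{3|S^1_t|^2/(8\cdot1.1^m)\}$. This is bounded in $L^{1.1}$, uniformly in $m$, because $\frac38\cdot1.21<\frac12$. Doob's inequality on each block gives $\mathrm E\max_tZ_t\le C\ell$. This proves the required bounds for the dates covered.

For the remaining dates, $R_T=0$, and by symmetry $R_0=\mathrm E[b^{-1}\sum_j\sum_s\xi^j_s\mid\mathcal G]$. Hence $\mathrm E|R_0|\le b^{-1/2}$. For the bundled mesh and $t<t_1:=\min\{T,\lceil\ell^8\rceil\}$, we have

$$R_t=\mathrm E[M_{t_1}-M_t+R_{t_1}\mid\mathcal H_t],$$

so $\mathrm E|R_t|\le\sqrt{t_1/T}+\mathrm E|R_{t_1}|$. Summing over these dates costs one more power of $\ell$. This completes the proof of Theorem 3. □

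The maximum call and geometric average call tested by Avramidis and Matzinger are not Lipschitz in the log-prices. Capped at a level $H\ge1$, they are Lipschitz with constant $O(H)$. For $H=\exp(C'\sqrt{\log b})$, with $C'$ large in terms of the model, the cap changes the true and estimated values by $O(1/b)$ in mean. Theorem 3 therefore holds for these calls with the extra factor $O(H)=b^{o(1)}$.

The next result shows that the powers of $b$ and $T$ are correct.

**THEOREM 4** *(a) Let $d\ge2$ and $b\le\kappa T^{d/2}$. There is an $h\in\mathcal L$ such that every choice of admissible weights has*

$$\mathrm{err}\ge\kappa(\log T)^{-d/4}\varepsilon.$$

*If the columns of the weights sum to one, the bias of $\hat q$ obeys the same lower bound.*

*(b) For all $d$, $b$ and $T$, there is an $h\in\mathcal L$ for which the permanent mesh has*

$$\mathrm E|\hat q-q_0|\ge\kappa(\log T)^{-d/4}\varepsilon.$$

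PROOF For an integer $1\le k\le T/2$, put $u=T-k$ and $\sigma=\sqrt{k/T}$. With $x_1$ the first coordinate of $x$, define

$$h(T,x)=\sigma\big(1+\cos(x_1/\sqrt k)\big),\qquad h(u,x)=\sigma\big(1+e^{-1/2}\cos(x_1/\sqrt k)\big),$$

and let $h=0$ at other dates. Then $h\in\mathcal L$ and $h\le2\sigma$. Also $h(u,x)=\mathrm E[h(T,S_T)\mid S_u=x]=q(u,x)$. By continuity and periodicity in the starting phase,

$$\mathrm E(h_u-h_T)^+\ge\kappa_0\sigma$$

for an absolute constant $\kappa_0>0$.

(a) We treat path 1; the other paths are handled identically. Let $\Lambda^j_s$ be the result of applying the matrices $w_s,\dots,w_{T-1}$ to the terminal payoffs, with no early exercise. By (2), $\mathrm E[\Lambda^j_s\mid\mathcal F_s]\le2\sigma$ and $\mathrm E[\Lambda^1_u\mid\mathcal F_u]=h_u$. Since $\hat q_u\ge\max\{h_u,\Lambda^1_u\}$,

$$\mathrm E(\hat q_u-q_u)\ge\mathrm E[(h_u-\Lambda^1_u)1_{B\cap I}],$$

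where

$$B=\{h_T<h_u\},\qquad I=\{|S^j_{s+1}-S^1_s|>r\text{ for all }j\ne1,\ u\le s<T\}.$$

The radius $r$ is chosen below. Put $\Pi_s=\prod_{u\le n<s}w_n(1,1)$. Decomposing by the first departure from path 1 gives

$$\Lambda^1_u=\Pi_Th_T+\sum_{s=u}^{T-1}\Pi_s\sum_{j\ne1}w_s(1,j)\Lambda^j_{s+1}.$$

On $I$, every departure has length greater than $r$. By (2), $\mathrm E\Pi_s\le1$, and the double sum contributes at most $2\sigma kP\{|S_1|>r\}$ to the expectation on $I$.

Next apply (2) repeatedly to $\phi(y)=h(T,y)1\{h(T,y)<h_u\}$, and discard all routes except the one along path 1. This gives $\mathrm E[\Pi_Th_T1_B]\le\mathrm E[h_T1_B]$.

Finally, $P(I^c)\le Cbkr^dT^{-d/2}$, because the other paths have densities at most $CT^{-d/2}$ after date $T/2$. Together these estimates give

$$\mathrm E(\hat q_u-q_u)\ge\sigma\big(\kappa_0-2kP\{|S_1|>r\}-Cbkr^dT^{-d/2}\big).$$

Take $r^2=C_1\log(2k)$, with $C_1$ so large that the second term in the bracket is at most $\kappa_0/4$ for every $k$. Then take

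$$k=\min\Big\{\lfloor T/2\rfloor,\ \max\big\{1,\lfloor\kappa_1T^{d/2}b^{-1}(\log T)^{-d/2}\rfloor\big\}\Big\}.$$

If $k>1$, the third term is at most $\kappa_0/4$ for small $\kappa_1$. If $k=1$, the same holds because $b\le\kappa T^{d/2}$. The bias at date $u$ is thus at least $\kappa_0\sigma/2$, which proves the bound on $\mathrm{err}$.

When the columns sum to one, $\hat q\ge b^{-1}\sum_i\hat q^i_u$. Since $q_0=\mathrm Eq_u$, the bias at time zero is at least the average bias at date $u$.

(b) For $d\ge2$ it remains to treat $b>\kappa T^{d/2}$. Take $k=1$. Then $\hat q_u-q_u=a_u^+$, so the bias of $\hat q$ is at least $\mathrm E|a_u|/2$.

Condition on $S^1_u=x$, and let

$$\psi(y)=\operatorname{sign}\big(h(T,y)-h(u,x)\big)1\{|y-x|\le1\},\qquad \lambda=\kappa_2\sqrt{T^{d/2}/b},$$

with $\kappa_2$ small enough that $\lambda\le1$. The variable $\exp\{\mathrm i\lambda\sum_j\psi(S^j_T)\}$ is $\mathcal H_u$-measurable and has modulus one. Hence

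$$\mathrm E|a_u|\ge\big|\mathrm E\,\xi^1_ue^{\mathrm i\lambda\psi(S^1_T)}\big|\;\big|\mathrm Ee^{\mathrm i\lambda\psi(S^2_T)}\big|^{b-1}.$$

The imaginary part of the first expectation is $\sin\lambda\cdot\mathrm E[|\xi^1_u|\,1\{|S^1_T-x|\le1\}]$. By periodicity this is at least $\kappa\lambda/\sqrt T$, uniformly in $x$. Also

$$\big|\mathrm Ee^{\mathrm i\lambda\psi(S^2_T)}\big|^2\ge1-\lambda^2\mathrm E\psi(S^2_T)^2\ge1-C\kappa_2^2/b,$$

so the second factor is at least $1/2$ for small $\kappa_2$. The bias is therefore at least $\kappa\sqrt{T^{d/2-1}/b}$.

For $d=1$, take $h(T,x)=1+\cos(x/\sqrt T)$ and $h=0$ earlier. Then $\hat q$ is the average of $b$ independent copies of a fixed, bounded, non-constant random variable. Its mean absolute error is at least $\kappa b^{-1/2}$. □

## 5 Conclusion

Conditioning exactly on the unlabelled mesh points turns the mesh estimate into the value of the option to a better-informed holder. This gives a bias that is non-increasing in the mesh size, and convergence with no moment condition on likelihood ratios. In the Black–Scholes model with payoffs Lipschitz in the log-prices, the error is governed by how often independent paths meet. Up to logarithms, additional exercise dates require no additional paths in one or two dimensions, and they require a factor $T^{d/2-1}$ in higher dimensions.

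The results have limits. The logarithmic factors are not optimized, and the constants depend on $d$. Optimality among all admissible weights is proved only for $d\ge2$ and $b\le\kappa T^{d/2}$. Beyond that range the bound for the bundled mesh retains a term $T^{-1/2}$, and our sharper bound requires the expensive permanent weights. We have run no numerical experiments. It remains open whether a cheap doubly stochastic substitute, such as Sinkhorn scaling, attains the permanent rate for all $b$.
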